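# Coverage of bootstrap and Bayesian bootstrap intervals for the ROC curve without smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Pointwise intervals for a receiver operating characteristic (ROC) curve $R$ are usually read from the quantiles of its bootstrap or Bayesian bootstrap (BB) distribution. Their theory assumes that $R$ is differentiable. We study their coverage for arbitrary continuous populations, with $m$ controls and $n$ cases. Integrated over any interval on which $R$ stays away from 0 and 1, the coverage error is $O(m^{-1/2}+n^{-1/2})$ uniformly in the populations, and this order is sharp. At a single interior point of the unit square, the largest error probability of a one-sided limit with nominal error $\alpha$ tends to $\alpha(1+\log(1/\alpha))$. The limiting worst-case coverage of the two-sided 95% interval lies between 87.9% and 88.3%. For concave curves, lower limits are valid at interior points up to $O(m^{-1/2}+n^{-1/2})$. After one imaginary observation is added to each sample, the BB lower limit obeys the bound $\alpha(1+\log(1/\alpha))$ at all sample sizes. Its average error over the whole unit interval is at most $\alpha+o(1)$ as $m\to\infty$, uniformly in $n$ and the populations.

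**Key words:** Average coverage; Bayesian bootstrap; Berry–Esseen bound; Bootstrap; Gaussian isoperimetry; ROC curve.

## 1 Introduction

The ROC curve of a diagnostic marker gives the true positive rate attained at each false positive rate $t$. If the marker has distribution $F$ among controls and $G$ among cases, the curve is $R(t)=\bar G(F^{-1}(1-t))$, where $\bar G=1-G$. A common way to display uncertainty is to resample the curve and plot two quantiles of the resampled values at every $t$. Both the bootstrap and the BB of Rubin (1981) are used for this purpose; see Gu, Ghosal and Roy (2008) for the latter.

Gu and Ghosal (2008) justified both schemes through strong approximations of resampled quantile processes. Their Conditions A and B require positive differentiable densities, and their approximating process contains the slope $R'$. The intervals themselves use neither densities nor slopes. We therefore ask what they cover when these conditions are dropped altogether. The closest results known to us are the following.

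- Hsieh and Turnbull (1996) gave Gaussian approximations for the empirical curve. Hall, Hyndman and Fan (2004) and Bertail, Clémençon and Vayatis (2008) obtained rates for smoothed procedures. All assume smooth densities.
- Beare and Kaji (2025) weakened smoothness to absolute continuity for convergence in $L^1$. At a kink the bootstrap is in general inconsistent (Dümbgen, 1993; Fang and Santos, 2019). These results do not give coverage probabilities for irregular curves.
- Hilgers (1991) constructed conservative distribution-free bounds by a different method.
- Wahba (1983) and Nychka (1988) found that Bayesian intervals for smoothing splines are approximately calibrated on average across the function. We borrow this notion of coverage.

Our main result, Theorem 4.1, says that the resampling intervals are calibrated on average at the Berry–Esseen rate, with no regularity condition on $R$. This does not follow from the almost everywhere differentiability of monotone functions. The bound is uniform, so it covers staircases whose steps are as wide as the sampling error. On such curves the basic bootstrap limit, which is first-order equivalent under smoothness, fails even on average (Remark 2). Theorem 4.2 gives the worst error at a single point, exactly for one-sided limits and within a narrow range for two-sided intervals. Theorems 4.3 and 4.4 treat concave curves and the whole unit interval.

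The method is to leave the curve unlinearized. Near a given threshold, the empirical curve is a random monotone staircase translated by a nearly independent Gaussian vector. We keep the staircase as it is. Averaging over $t$ then amounts to adding one more control, and exchangeability produces an exactly uniform pivot. The link between invariance and the calibration of posterior probabilities is classical (Fraser, 1961).

## 2 Notation

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent, with $F$ and $G$ continuous. Put $U_i=\bar F(X_i)$ and $P_j=\bar F(Y_j)$. The $U_i$ are uniform, and $R$ is the distribution function of $P_j$. Every distribution function on $[0,1]$ arises in this way.

For $t\in(0,1)$ write
$$s=R(t),\qquad \sigma_1=\sqrt{mt(1-t)},\qquad \sigma_2=\sqrt{ns(1-s)},\qquad \sigma=\min(\sigma_1,\sigma_2).$$
Fix $\alpha\in(0,1)$. The letter $C$ denotes positive constants depending only on $\alpha$. Bounds of size $C/\sigma$ are trivial for small $\sigma$, so in proving them we assume that $\sigma$ exceeds a suitable constant. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$, and put
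$$\psi(\alpha)=\alpha\{1+\log(1/\alpha)\}.$$
This is the distribution function of the product of two independent uniform variables, familiar from Fisher's (1932) combination of tests.

**The staircase.** Read the $U_i$ and $P_j$ in increasing order. Starting at $(0,0)$, take a unit step to the right for each $U_i$ and a unit step up for each $P_j$. Extend the path by horizontal rays. Its height is $c(x)=c_{\lceil x\rceil}$ for $0<x\le m$, where $c_k=\#\{j:P_j<U_{k:m}\}$. We set $c(x)=0$ for $x\le0$ and $c(x)=n$ for $x>m$.

After all points not exceeding $t$ have been read, the path is at the *base point* $(I,J)$. Here $I\sim{\rm Bin}(m,t)$ and $J\sim{\rm Bin}(n,s)$ are independent. Put
$$Z=\big((I-mt)/\sigma_1,\ (J-ns)/\sigma_2\big).$$

**The limits.** We consider three resampling methods: the BB, the bootstrap, and the *augmented BB*. The last is the BB applied after adding one control above all the observations and one case below them all, in the spirit of Walley (1996).

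Let $R^\circ(t)$ be the resampled ROC value. For $0<s<1$, its conditional distribution function is
$$\pi:=\Pr\{R^\circ(t)\le s\mid\text{data}\}=\Pr\{\eta\ge c(\xi)\mid\text{data}\},\tag{1}$$
where $\xi$ and $\eta$ are independent of each other and of the data, with the laws in Table 1. The symbols $V$ and $V'$ denote independent uniform samples.

Table 1: The variables in (1)

| Method | $\xi$ | $\eta$ |
|---|---|---|
| BB | $1+{\rm Bin}(m-1,t)$ | ${\rm Bin}(n-1,s)$ |
| Bootstrap | $mV_{\lfloor mt\rfloor+1:m}$ | $nV'_{\lfloor ns\rfloor+1:n}$ |
| Augmented BB | ${\rm Bin}(m,t)$ | ${\rm Bin}(n,s)$ |

Indeed, for the BB the resampled threshold is the $\xi$th largest control, and $R^\circ(t)$ is a sum of $c(\xi)$ Dirichlet weights. The third row follows from the first, and it also holds for $s\in\{0,1\}$. For the bootstrap the threshold is the $\lceil\xi\rceil$th largest control, and $nR^\circ(t)=\#\{j:V_j'\le c(\xi)/n\}$. The probability $\pi^-=\Pr\{R^\circ(t)<s\mid\text{data}\}$ has the same form, with $\lceil ns\rceil$ replacing $\lfloor ns\rfloor+1$ in the second row.

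Let $L_\alpha(t)$ be the smallest conditional $\alpha$-quantile of $R^\circ(t)$. The error probabilities of the lower and upper limits are
$$e_\alpha(t)=\Pr\{R(t)<L_\alpha(t)\},\qquad \bar e_\alpha(t)=\Pr\{R(t)>L_{1-\alpha}(t)\}.$$
The equal-tailed interval of level $1-\alpha$ misses $R(t)$ with probability $e_{\alpha/2}(t)+\bar e_{\alpha/2}(t)$.

**Regions.** A *region* is a Borel set $A\subset\mathbb R^2$ that is closed under moving left and moving up, and has the origin on its boundary. Define
$$h_A(z)=\gamma(A+z),\qquad \Psi_\alpha(A)=\gamma\{z:h_A(z)\le\alpha\}.$$
Move the base point of the staircase to the origin and divide the two coordinates by $\sigma_1$ and $\sigma_2$. Let $A_t$ be the region above the resulting path. Define $A_t^0$ in the same way, with the samples replaced by independent Poisson processes on $[0,1]$ of intensities $m\,du$ and $n\,dR(u)$.

## 3 Gaussian approximation of the error probabilities

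**Theorem 3.1** (Approximation without smoothness) For each of the three methods, all $m,n,F,G$, and all $t$ with $0<R(t)<1$,
$$|e_\alpha(t)-E\Psi_\alpha(A_t^0)|\le C/\sigma,\qquad |\bar e_\alpha(t)-1+E\Psi_{1-\alpha}(A_t^0)|\le C/\sigma.\tag{2}$$

The proof uses three lemmas, which are proved in Section 6.

**Lemma 3.1** Let $A$ be a region and $f=\Phi^{-1}\circ h_A$. Then

(i) $f$, and hence $h_A$, is 1-Lipschitz;

(ii) $f(z+(r,-r))\ge f(z)+r$ for $r\ge0$;

(iii) $\Phi(z_1)\Phi(-z_2)\le h_A(z)\le1-\Phi(-z_1)\Phi(z_2)$.

Call a random vector in $\mathbb R^2$ *$\delta$-regular* if its coordinates are independent, each is within Kolmogorov distance $\delta$ of $N(0,1)$, and its density is at most $C_0e^{-|z|/C_0}$. Here $C_0$ is a sufficiently large absolute constant.

**Lemma 3.2** Let $\zeta$ be $\delta$-regular and independent of $(A,\Lambda)$, where $A$ is a random region and $\Lambda\ge0$. Suppose that a random variable $W$ satisfies
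$$|W-h_A(\zeta)|\le\Lambda(1+|\zeta|)^6.$$
Then both $\Pr\{W<\alpha\}$ and $\Pr\{W\le\alpha\}$ are within $C(\delta+E\Lambda)$ of $E\Psi_\alpha(A)$.

**Lemma 3.3** The samples and the Poisson processes can be constructed together with a variable $\Lambda\ge0$ such that $(A_t^0,\Lambda)$ is independent of $Z$, $E\Lambda\le C$, and
$$|h_{A_t}(z)-h_{A_t^0}(z)|\le\sigma^{-1}\Lambda(1+|Z|)^4(1+|z|)^2\quad\text{for all }z.\tag{3}$$

**Proof of Theorem 3.1:** By Theorem A of the Appendix, $\xi$ and $\eta$ are within Kolmogorov distance $C/\sigma$ of $N(mt,\sigma_1^2)$ and $N(ns,\sigma_2^2)$. The horizontal and vertical sections of $\{(x,y):y\ge c(x)\}$ are half-lines, possibly empty or the whole line. We may therefore replace $\xi$ and $\eta$ in (1) by these normal variables, one at a time. This gives
$$|\pi-h_{A_t}(Z)|+|\pi^--h_{A_t}(Z)|\le C/\sigma.$$

Obtain $\zeta$ from $Z$ by adding independent uniform variables on $[0,1/\sigma_1]$ and $[0,1/\sigma_2]$ to its coordinates. By Theorems A and B, $\zeta$ is $C/\sigma$-regular. By (3) and Lemma 3.1(i), both $\pi$ and $\pi^-$ are within
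$$C\sigma^{-1}(1+\Lambda)(1+|\zeta|)^6$$
of $h_{A_t^0}(\zeta)$. Finally,
$$\{s<L_\alpha\}=\{\pi<\alpha\},\qquad \{\pi^->1-\alpha\}\subset\{s>L_{1-\alpha}\}\subset\{\pi^-\ge1-\alpha\}.$$
Lemma 3.2 now gives (2). □

We shall also use Lemma 3.2 with a Gaussian $\zeta$. For random regions $A$ and $A'$, it shows that
$$|h_A(z)-h_{A'}(z)|\le\Lambda(1+|z|)\ \text{ for all }z\quad\Longrightarrow\quad|E\Psi_\alpha(A)-E\Psi_\alpha(A')|\le CE\Lambda.\tag{4}$$
Inserting or deleting one horizontal step permits $\Lambda=1/\sigma_1$. If the regions agree on the square $\mathcal S=[-\sigma/2,\sigma/2]^2$, Markov's inequality permits $\Lambda=C/\sigma$. The choice $\Lambda=1$ is always allowed.

## 4 Coverage theorems for the ROC curve

### 4.1 Coverage across the curve

**Theorem 4.1** (Average calibration) For each of the three methods, all $m,n$, all continuous $F,G$, and all $0\le a<b\le1$,
$$\left|\int_a^b\{e_\alpha(t)-\alpha\}\,dt\right|\le\frac C{\sqrt m}+C\int_a^b\min\left\{1,\frac1{\sqrt{nR(t)(1-R(t))}}\right\}dt.\tag{5}$$
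The same bound holds for $\bar e_\alpha$, and hence for the coverage error of the equal-tailed interval.

**Proof of Theorem 4.1:**

1. *An exactly uniform pivot.* Let $T$ be uniform on $(0,1)$ and independent of the data. Add $T$ to the $U_i$, and let $c_1^+,\dots,c_{m+1}^+$ be the heights of the enlarged staircase. Take $(I,J)$ at $t=T$. Then $T$ has rank $K=I+1$, and $c_K^+=J$ almost surely. By exchangeability, $K$ is uniform on $\{1,\dots,m+1\}$ given $c^+$.

   Given all these variables, draw independently
   $$T'\sim{\rm Beta}(I+1,m-I+1),\qquad S'\sim{\rm Beta}(J+1,n-J+1).$$
   Given $c^+$, the joint density of $(K,T')$ at $(k,u)$ is
   $$\binom m{k-1}u^{k-1}(1-u)^{m-k+1}.$$
   Thus $T'$ is uniform, and $K-1\sim{\rm Bin}(m,u)$ given $T'=u$ and $c^+$. The conditional distribution function of $S'$ given $T'=u$ and $c^+$ is therefore
   $$H(u,v)=\Pr\{{\rm Bin}(n+1,v)>c^+_{1+{\rm Bin}(m,u)}\mid c^+\},\tag{6}$$
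   where the two binomial variables are independent. This function is continuous in $v$. Hence $W=H(T',S')$ is uniform and independent of $T'$.

2. *Replacing $T'$ by $T$.* Given $K$, the variables $T$ and $T'$ are independent and have the same beta law. Let $B,B'$ be independent ${\rm Bin}(m+1,a)$ variables. Then
   $$\Pr\{T\le a<T'\}=\frac1{m+1}\sum_k\Pr\{B\ge k\}\Pr\{B'<k\}=\frac{E(B-B')_+}{m+1}\le\frac1{\sqrt m}.$$
   The same bound holds at $b$, and with $T,T'$ interchanged. Step 1 consequently gives
   $$\left|\int_a^b\Pr\{W\le\alpha\mid T=t\}\,dt-\alpha(b-a)\right|\le\frac4{\sqrt m}.\tag{7}$$

3. *Comparison at a fixed threshold.* Condition on $T=t$. The data retain their original law, so we may use the construction of Lemma 3.3. Put
   $$Z'=\big((I-mT')/\sigma_1,\ (J-nS')/\sigma_2\big).$$
   We have $|mT'(1-T')-\sigma_1^2|\le\sigma_1(|Z_1|+|Z_1'|)$, and similarly for $S'$. By Theorem A, the binomial laws in (6), evaluated at $(T',S')$, are within Kolmogorov distance $C(1+|Z|+|Z'|)/\sigma$ of $N(mT',\sigma_1^2)$ and $N(nS',\sigma_2^2)$. This is trivial when the stated bound exceeds 1.

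   Replace the binomials by these normal variables, delete the added horizontal step, and apply (3). We obtain
   $$|W-h_{A_t^0}(Z')|\le C\sigma^{-1}(1+\Lambda)(1+|Z|)^4(1+|Z'|)^2.\tag{8}$$

   The event $|Z|\le\sigma/2$ has probability at least $1-8/\sigma^2$. On it, the conditional means of $mT'$ and $nS'$ are $I+O(1)$ and $J+O(1)$. Their conditional variances are $\sigma_i^2+O(1+\sigma_i|Z_i|)$, $i=1,2$, and are within absolute factors of $\sigma_i^2$. By Theorems A and B, $Z'$ is then $C(1+|Z|)/\sigma$-regular given $Z$.

   Given $Z$, the vector $Z'$ is independent of $(A_t^0,\Lambda)$, whose law does not depend on $Z$. Apply Lemma 3.2 conditionally to (8), and use $E(1+|Z|)^4\le C$. This yields
   $$|\Pr\{W\le\alpha\mid T=t\}-E\Psi_\alpha(A_t^0)|\le C/\sigma.\tag{9}$$

4. *Conclusion.* By (2) and (9), $e_\alpha(t)$ differs from $\Pr\{W\le\alpha\mid T=t\}$ by at most $C\min(1,1/\sigma)$. This is also trivially true when $\sigma=0$. Since $\int_0^1\sigma_1^{-1}dt\le4/\sqrt m$, inequality (7) proves (5). For $\bar e_\alpha$, use (7) and (9) at level $1-\alpha$. □

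**Remark 1:** For the BB and the bootstrap, the behavior of $R$ near 0 and 1 must enter (5). Suppose that $R\equiv1-\lambda/n$ on $(0,1)$. With probability tending to $e^{-\lambda}$, every case exceeds every control. Then $L_\alpha\equiv1$, and the whole curve is missed. Theorem 4.4 removes this defect.

**Remark 2:** Let $\hat R$ be the empirical curve. Under smoothness, the basic limit $2\hat R(t)-L_{1-\alpha}(t)$ is first-order equivalent to $L_\alpha(t)$. It does not satisfy (5).

To see this, take $\alpha=0.05$ and fix $[a,b]\subset(0,1)$. Let $R$ be a staircase whose jumps are 3 units apart on the scale $2\sqrt m\arcsin\sqrt t$. Let $n\to\infty$ and then $m\to\infty$, with $t$ uniform on $[a,b]$.

In the first limit, $\hat R(t)$ becomes $R(\hat t)$, where $\hat t=U_{\lfloor mt\rfloor+1:m}$. On the stated scale, the displacement $D$ of $\hat t$ from $t$ is asymptotically $N(0,1)$. So, conditionally, is the displacement of the resampled threshold from $\hat t$. The distance $y$ from $\hat t$ back to the preceding jump is asymptotically uniform on $(0,3)$ and independent of $D$.

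If $3-y>1.645$, then in the limit $L_{0.95}(t)\le\hat R(t)$, so the basic limit misses whenever $D>y$. Its average error is thus asymptotically at least
$$\frac13\int_0^{1.355}\Phi(-y)\,dy>0.119.$$
By (5), the average error of $L_{0.05}$ tends to $0.05$ on the same curves.

### 4.2 The worst coverage at a point

**Theorem 4.2** (Worst-case error) Fix $t,s\in(0,1)$, and take suprema over all continuous $F,G$ with $R(t)=s$. For each of the three methods,
$$|\sup e_\alpha(t)-\psi(\alpha)|\le C/\sigma,\qquad|\sup\bar e_\alpha(t)-\psi(\alpha)|\le C/\sigma.\tag{10}$$
With $\beta=\alpha/2$, the two-sided error satisfies
$$1-\psi(1-\beta)-\frac C\sigma\ \le\ \sup\{e_\beta(t)+\bar e_\beta(t)\}-\psi(\beta)\ \le\ \Phi\big(2\Phi^{-1}(\beta)-\Phi^{-1}(\psi(\beta))\big)+\frac C\sigma.\tag{11}$$

**Proof of Theorem 4.2:**

1. *Upper bounds in (10).* Lemma 3.1(iii) gives, for every region $A$,
   $$\Psi_\alpha(A)\le\psi(\alpha),\qquad1-\Psi_{1-\alpha}(A)\le\psi(\alpha).\tag{12}$$
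   Now apply (2).

2. *Lower bounds.* Let $R$ put mass $s$ at 0 and mass $1-s$ at some $t_0\in(t,1)$. To the left of its base point, the Poisson staircase begins with a Poisson$(mt)$ number of horizontal steps. To the right, it has a Poisson$(m(t_0-t))$ number of horizontal steps, followed by a Poisson$(n(1-s))$ number of vertical steps.

   Delete those initial horizontal steps on the right. By Chebyshev's inequality, with probability at least $1-C/\sigma^2$ the resulting region agrees on $\mathcal S$ with the quadrant $Q=\{x\le0,y\ge0\}$, up to a null set. Since $h_Q(z)=\Phi(z_1)\Phi(-z_2)$, we have $\Psi_\alpha(Q)=\psi(\alpha)$. Thus (2) and (4) give
   $$|e_\alpha(t)-\psi(\alpha)|+|\bar e_\alpha(t)-1+\psi(1-\alpha)|\le C\left\{\frac1\sigma+\frac{m(t_0-t)}{\sigma_1}\right\}.\tag{13}$$
   Letting $t_0\downarrow t$ proves the lower bound for $e_\alpha$ in (10). At level $\beta$, it also proves the lower bound in (11).

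   For $\bar e_\alpha$, put mass $s$ at $t$ and mass $1-s$ at 1. The same argument applies, with $Q$ replaced by the complement of $\{x>0,y<0\}$.

3. *Upper bound in (11).* Fix a region $A$ and put $q=-\Phi^{-1}(\beta)>0$. Write the Gaussian measures of $\{h_A\le\beta\}$ and $\{h_A>1-\beta\}$ as $\Phi(-x)$ and $\Phi(-y)$.

   By Lemma 3.1(i), the $2q$-neighborhood of the first set is disjoint from the second. Theorem C gives $x+y\ge2q$. By (12), both $x$ and $y$ are at least $x_0=-\Phi^{-1}(\psi(\beta))$, and $x_0<q$.

   Let $u=\min(x,y,q)$. The sum of the two measures is at most
   $$\Phi(-u)+\Phi(u-2q).$$
   This expression decreases on $u\le q$, because $|u|\le2q-u$ there. It is therefore at most its value at $x_0$. Take $A=A_t^0$, take expectations, and use (2). □

**Remark 3:** For fixed $m,n$, the law of the staircase is continuous under weak convergence of $R$. The suprema in Theorem 4.2 are therefore unchanged if $F$ is uniform on $[0,1]$ and $G$ is required to have a smooth positive density there. Such pairs satisfy Conditions A and B of Gu and Ghosal (2008). Those conditions give asymptotic validity for each fixed pair, but cannot give it uniformly.

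**Corollary 4.1** (Sharpness of the average rate) Consider the BB or the bootstrap. Take the supremum of the left side of (5) over all continuous $F,G$ and all intervals $(a,b)$ on which $1/4\le R\le3/4$. For $m,n\ge C$, this supremum lies between
$$C^{-1}(m^{-1/2}+n^{-1/2})\quad\text{and}\quad C(m^{-1/2}+n^{-1/2}).$$

**Proof:** The upper bound is (5). For the lower bound, first use (13) with $s=t_0=1/2$. For a small enough $\delta>0$ depending on $\alpha$, it gives
$$e_\alpha(t)-\alpha\ge\{\psi(\alpha)-\alpha\}/2\quad\text{on }(1/2-\delta m^{-1/2},\,1/2).$$
This yields the term $m^{-1/2}$.

Next take $R\equiv s$ on $(0,1)$. Then $L_\alpha(t)=\ell(J)$ for a function $\ell$ not depending on $t$ or $s$. Put $j_0=\lfloor n/2\rfloor$ and $s_0=\ell(j_0)=1/2+O(n^{-1/2})$. As a function of $s$, the probability $\Pr\{\ell(J)>s\}$ jumps at $s_0$ by at least
$$\Pr\{{\rm Bin}(n,s_0)=j_0\}\ge C^{-1}n^{-1/2}.$$
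On one side of $s_0$, it differs from $\alpha$ by at least a third of this amount. □

### 4.3 Concave curves

A marker with a monotone likelihood ratio has a concave ROC curve. Concavity allows kinks, but it protects lower limits. Related one-sided effects of convexity on posterior probabilities are studied by Kaplan and Zhuo (2021).

**Theorem 4.3** If $R$ is concave on $(0,1)$ and $0<R(t)<1$, then for each of the three methods
$$e_\alpha(t)\le\alpha+C/\sigma.$$

**Proof of Theorem 4.3:**

1. *Reduction to a line.* Let $\rho$ be the right derivative of $R$ at $t$, and put $R_1(u)=\min\{1,s+\rho(u-t)\}$ for $0\le u<1$. Place any remaining mass at 1. Then $R_1\ge R$ and $R_1(t)=s$. Under the quantile coupling, replacing $R$ by $R_1$ raises the staircase and hence raises $L_\alpha(t)$. It suffices to treat $R_1$.

2. *Reduction to a stationary staircase.* Let $t_1=1$ if $\rho=0$, and $t_1=\min\{1,t+(1-s)/\rho\}$ otherwise. On $(0,t_1)$, couple the two Poisson processes with homogeneous processes on the whole line, of rates $m$ and $n\rho$.

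   The interval $(0,t)$ contains a Poisson$(mt)$ number of controls. The interval $(t,t_1)$ contains either a Poisson$(m(1-t))$ number of controls or a Poisson$(n(1-s))$ number of cases. Hence the two regions agree on $\mathcal S$ with probability at least $1-C/\sigma^2$.

   In the homogeneous model, insert a control at $t$ and place the base point uniformly on its horizontal step. The differences between the heights of successive horizontal steps are now i.i.d. The rescaled region is therefore $A=\{y\ge\kappa(x)\}$, where $\kappa(0)=0$ and $\kappa$ has stationary increments in real $x$. By (4),
   $$|E\Psi_\alpha(A_t^0)-E\Psi_\alpha(A)|\le C/\sigma.$$

3. *Exact calibration.* Let $\zeta,\zeta'$ be independent standard Gaussian vectors, independent of $\kappa$. The process $\tilde\kappa(x)=\kappa(x-\zeta_1)-\kappa(-\zeta_1)$ is independent of $\zeta$, by stationarity of the increments. Since $\tilde\kappa(\zeta_1)=-\kappa(-\zeta_1)$,
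   $$h_A(\zeta)=\Pr\{\tilde\kappa(\zeta_1')-\zeta_2'\le\tilde\kappa(\zeta_1)-\zeta_2\mid\tilde\kappa,\zeta\}.$$
   This is the probability integral transform of a continuous variable, so it is uniform. Thus $E\Psi_\alpha(A)=\alpha$, and (2) completes the proof. □

### 4.4 Finite samples and the whole unit interval

For the augmented BB, (1) combines two exact one-sample procedures, as in the melded intervals of Fay, Proschan and Brittain (2015). Its lower limit satisfies bounds that need no restriction on $R(t)$.

**Theorem 4.4** For the augmented BB and all continuous $F,G$:

(a) $e_\alpha(t)\le\psi(\alpha)$ for all $m,n$ and $t\in(0,1)$;

(b) for all $m\ge2$ and $n\ge1$,
$$\int_0^1e_\alpha(t)\,dt\le\alpha+C\left(\frac{\log m}m\right)^{1/6}.$$

**Proof of Theorem 4.4:** Write $\Pr'$ for probability over $(\xi,\eta)$ with the data fixed.

(a) If $\xi\le I$, then $c(\xi)\le J$. Therefore
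$$\pi\ge\Pr{}'\{\xi\le I\}\,\Pr{}'\{\eta\ge J\}.$$
The two factors are independent, and each is stochastically at least uniform. Hence $\Pr\{\pi<\alpha\}\le\psi(\alpha)$.

(b) Put $w=\sqrt{(\log m)/m}$ and
$$\Delta=\Pr{}'\{\xi>\#\{i:U_i\le t+w\}\}.$$
Hoeffding's inequality gives $E\Delta\le e^{-mw^2}=1/m$, so $\Pr\{\Delta>m^{-1/2}\}\le m^{-1/2}$. If no $P_j$ lies in $(t,t+w]$, then $\pi\ge\Pr'\{\eta\ge J\}-\Delta$. It follows that
$$e_\alpha(t)\le\alpha+2m^{-1/2}+\min\{1,\ n[R(t+w)-R(t)]\}.\tag{14}$$

Let $M=w^{-1/3}$. On the initial interval where $nR<2M^2$, the last term of (14) has integral at most $w+2wM^2$. To see this, bound it by 1 on the final piece of length $w$, and use Fubini's theorem on the rest. On the terminal interval where $n(1-R)<2M^2$, its integral is at most $2wM^2$.

The remaining points form an interval on which $\sigma_2\ge M$. There, Theorem 4.1 bounds the integrated excess over $\alpha$ by $C(m^{-1/2}+1/M)$. The total excess is at most $Cw^{1/3}$. □

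The constant in (a) is best possible by (10). We do not claim that the exponent in (b) is optimal.

## 5 Numerical illustration

Table 2 evaluates (10) and (11) in the limit $\sigma\to\infty$. These are values of the formulas, not simulation results. The two-sided ranges are rounded outward.

Table 2: Worst-case coverage at a point, in percent

| Nominal level | One-sided limit | Equal-tailed interval |
|---|---|---|
| 90 | 67.0 | 79.3 to 79.9 |
| 95 | 80.0 | 87.9 to 88.3 |
| 99 | 94.4 | 96.8 to 96.9 |

By (11), a nominal 98.4% interval has coverage above 95% for every pair of continuous populations once $\sigma$ is large enough. We have not determined the exact two-sided constant. The larger coverage figure in each range comes from the corner curve in (13), which we conjecture to be extremal.

## 6 Proof of the Lemmas

### 6.1 Proof of Lemma 3.1

For a Borel set $B$, the Neyman–Pearson lemma gives
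$$\gamma(B+v)\le\Phi\big(\Phi^{-1}(\gamma(B))+|v|\big).$$
This proves (i).

Since $A$ is closed under moving left and up, $A+(r,-r)$ contains $A+[-r,r]^2$. It therefore contains the $r$-neighborhood of $A$. Theorem C, applied to $A+z$, proves (ii).

The origin is on the boundary of $A$. Hence $A$ contains $\{x<0,y>0\}$ and is disjoint from $\{x>0,y<0\}$. This proves (iii). □

### 6.2 Proof of Lemma 3.2

Condition on $(A,\Lambda)$. The sections of $\{h_A\le\alpha\}$ are half-lines, so
$$|\Pr\{h_A(\zeta)\le\alpha\}-\Psi_\alpha(A)|\le2\delta.$$
It remains to show that
$$\Pr\{|h_A(\zeta)-\alpha|\le\Lambda(1+|\zeta|)^6\}\le C\Lambda.\tag{15}$$

Suppose that $r\le\min(\alpha,1-\alpha)/2$. By Lemma 3.1(ii), the set $\{|h_A-\alpha|\le r\}$ meets each line of direction $(1,-1)$ in a set of length at most $Cr$. Its area inside a disc of radius $l\ge1$ is thus at most $Crl^2$. The latter bound holds trivially for larger $r$.

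Split the event in (15) according to $l-1\le|\zeta|<l$. The density bound gives a total probability of at most
$$C\Lambda\sum_{l\ge1}(1+l)^6l^2e^{-(l-1)/C_0}\le C\Lambda.\qquad\square$$

### 6.3 Proof of Lemma 3.3

1. *Construction.* Take four independent i.i.d. sequences, independent of $(I,J)$. Their laws are those of a control conditioned on $U\le t$, a control conditioned on $U>t$, a case conditioned on $P\le t$, and a case conditioned on $P>t$.

   Use their first $I$, $m-I$, $J$ and $n-J$ terms for the samples. For the Poisson processes, use initial segments whose lengths are independent Poisson variables with means $mt$, $m(1-t)$, $ns$ and $n(1-s)$. These lengths are independent of everything else. We pass from one staircase to the other by inserting or deleting one point at a time.

2. *The effect of one point.* Consider the controls to the right of $t$. Let $r_l$ be the rank of the $l$th term among the first $l$ terms, counted outward from $t$. It is uniform on $\{1,\dots,l\}$.

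   Inserting this term translates a terminal part of the rescaled path by $1/\sigma_1$ to the right. That part lies in $\{x\ge(r_l-1)/\sigma_1\}$. Each horizontal section of the region therefore changes by at most an interval of length $1/\sigma_1$ in this half-plane. For $x\ge0$,
   $$\phi(x+z_1)\le C(1+|z|)^2(1+x)^{-2}.$$
   Whatever the other three counts are, the change in $h(z)$ is consequently at most
   $$C\sigma_1^{-1}(1+|z|)^2w_l,\qquad w_l=(1+r_l/\sigma_1)^{-2}.\tag{16}$$
   Moreover, $Ew_l\le\min(1,\sigma_1/l)$.

3. *Summation.* Let $\mu=m(1-t)\ge\sigma_1^2$. For integers $y\ge1$, put
   $$S(y)=\sum_{l\ge1:\ |l-\mu|\le y\sqrt\mu}w_l.$$
   There are at most $3y\sqrt\mu$ terms. If $y\le\sqrt\mu/2$, each has mean at most $2/\sqrt\mu$. Otherwise their number is at most $6y^2$. In both cases $ES(y)\le6y^2$. Hence $\Lambda_0=\sum_{y\ge1}y^{-4}S(y)$ has bounded mean, and $S(y)\le y^4\Lambda_0$ for every $y$.

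   Let $N_0$ be the Poisson count for this sequence, and put $D_0=|N_0-\mu|/\sqrt\mu$. Every index between $N_0$ and $m-I$ is included in $S(y)$ for
   $$y=\lfloor1+|Z_1|+D_0\rfloor.$$
   By (16), the total change due to this sequence is at most
   $$C\sigma_1^{-1}(1+|z|)^2(1+|Z|)^4\,\Lambda_0(1+D_0)^4.$$
   The variables $\Lambda_0$ and $D_0$ are independent, and $E(1+D_0)^4\le C$ because $\mu\ge1$.

4. *The other sequences.* For controls to the left of $t$, reverse the direction. For cases, use vertical sections and $\sigma_2$, breaking ties by independent uniform labels. Let $\Lambda$ be a constant multiple of the sum of the four variables $\Lambda_0(1+D_0)^4$. Both $\Lambda$ and $A_t^0$ depend only on the sequences, the labels and the Poisson counts. They are therefore jointly independent of $Z$, and (3) follows. □

## 7 Appendix

We used the following standard results. All constants here are absolute.

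**Theorem A** (Berry–Esseen; for order statistics see Reiss, 1989, Section 4.2): Let $B$ be either a binomial variable or $(N+1)V_{k:N}$, where $V_{k:N}$ is a uniform order statistic. If $B$ has standard deviation $\tau\ge1$, its Kolmogorov distance from $N(EB,\tau^2)$ is at most $C/\tau$. Also, the distance between $N(\mu,\tau^2)$ and $N(\mu',\tau'^2)$ is at most
$$C\{|\mu-\mu'|/\tau+|\tau'^2/\tau^2-1|\}.$$

**Theorem B** (Log-concavity; see Saumard and Wellner, 2014): A log-concave density with mean $\mu$ and standard deviation $\tau$ is at most
$$C\tau^{-1}\exp\{-|x-\mu|/(C\tau)\}.$$
This includes beta densities with both parameters at least 1. The same bound holds for a binomial mass function with $\tau\ge1$. This follows by exponential tilting with parameter $\pm1/\tau$, since the tilted binomial has maximal probability at most $C/\tau$.

**Theorem C** (Gaussian isoperimetry; Borell, 1975): If $B\subset\mathbb R^2$ is Borel and $B_r$ is its $r$-neighborhood, then
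$$\Phi^{-1}(\gamma(B_r))\ge\Phi^{-1}(\gamma(B))+r.$$
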